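# The Efficiency of Equilibria in Multi Commodity Oligopolistic Packet Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In an oligopolistic competitive packet routing game, $n$ players send a total of $K$ packets through a capacitated network over time, and a priority list on the players settles all conflicts. Peis, Tauer, Timmermans and Vargas Koch bounded the inefficiency of equilibria when all players share a source. We show how far such bounds can be extended to player-specific sources and sinks, assuming that every source-sink distance is at least one. The worst-case price of stability is $\Theta(\sqrt{nK})$ and lies within $2n$ of $\sqrt{(n-1)K/2}$. In bad equilibria, however, the delay can double with every player. We prove that the price of anarchy is $O(\min\{2^n\sqrt K,\ K/\log(2K/n)\})$. For every fixed $\varepsilon>0$, we construct acyclic networks that attain this bound up to a constant factor whenever $n$ lies outside the window $(\frac12\pm\varepsilon)\log_2K$.

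**Keywords and phrases** Competitive Packet Routing, Multi Commodity Networks, Price of Anarchy, Price of Stability, Earliest Arrival Flows

## 1 Introduction

When several operators route their traffic through one network, some rule has to decide who goes first at a congested link. A simple rule is to rank the operators. An operator then only has to plan around those ranked above her, and it is natural to ask how much time they can cost her.

Peis et al. [8] formalize this situation as an *oligopolistic competitive packet routing game*. Each player owns several packets and minimizes the sum of their arrival times. Pure Nash equilibria exist for arbitrary sources and sinks, but the efficiency bounds in [8] require a common source. If the sink is common as well, the price of anarchy (PoA) is at most the number of players $n$. With player-specific sinks, player $i$ is delayed by at most $q_1+\dots+q_{i-1}$, where $q_j$ is the number of time steps over which the packets of player $j$ arrive when she is alone [8, Theorem 14]. For $K$ packets in total, this implies a PoA of $O(\sqrt{nK})$.

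Competing fleets rarely share a depot. In this paper, we study which of these guarantees survive when every player has her own source and sink.

### Contributions

Let $PoA(n,K)$ and $PoS(n,K)$ be the suprema of the price of anarchy and the price of stability over all games with $n\ge2$ players, $K\ge n$ packets and source-sink distances at least one. Logarithms have base two unless indicated otherwise.

In Section 3, we prove that in every equilibrium player $i$ is delayed by at most $\sum_{j<i}2^{i-1-j}q_j$. Example 12 attains this bound exactly. Thus, the additive bound of [8] fails exponentially without a common source.

In Section 4, we show that good equilibria avoid this growth:
$$PoS(n,K)=\Theta(\sqrt{nK})\qquad\text{and}\qquad\Big|PoS(n,K)-\sqrt{(n-1)K/2}\Big|\le 2n .$$

Section 5 contains our main construction. For fixed $\varepsilon>0$, it yields the lower bounds in
$$PoA(n,K)=\begin{cases}\Theta_\varepsilon\big(2^n\sqrt K\big)&\text{if } n\le(\frac12-\varepsilon)\log K,\\[2pt] \Theta_\varepsilon\big(K/\log(2K/n)\big)&\text{if } n\ge(\frac12+\varepsilon)\log K.\end{cases}$$
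Hence, in the worst case, concentrating $K$ packets in the hands of only $\log K$ players gains just a logarithmic factor over $K$ independent packets. The upper bounds hold for all $n$. We do not determine the exact order inside the window around $\frac12\log K$.

### Related Work

Routing games over time with a global ranking go back to Hoefer et al. [4]. Kulkarni and Mirrokni [5] bound the PoA of related games using duality. Harks et al. [3] study priority lists with one packet per player and no release times. To our knowledge, their bounds for multi commodity games with a global list, $\Omega(\sqrt n)$ on the PoS and $O(n^3)$ on the PoA, are the closest earlier results besides [8]. (We quote these two bounds from memory and do not use them.) For $K=n$, our results give $\Theta(n)$ for both ratios in the model of [8].

Several ingredients come from earlier work. Blocking a Braess graph along its zig-zag path is taken from [3, 8]. Forcing such a path by making it slightly shorter appears in [8, Theorem 13] and, for edge priorities, in Scheffler et al. [10]. Our chains resemble the delay sequences of classical packet routing (see, e.g., [6]). Our eager equilibria are related to the uniformly fastest route equilibria of Scarsini et al. [9]. Lemma 6 is in the spirit of Mansour and Patt-Shamir [7], who show that greedy scheduling of $k$ packets on shortest paths delays no packet by more than $k-1$.

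## 2 Preliminaries

### The Model

We use the model of [8]. Every edge $e$ of a directed multigraph has an integral transit time $\tau_e\ge0$ and an integral capacity $u_e\ge 1$, which limits the number of packets entering $e$ per time step. Players $1,\dots,n$ are numbered by decreasing priority. Player $i$ sends $k_i\ge1$ packets from $s_i$ to $t_i$, and $K=\sum_ik_i$. We assume $1\le S_i:=\operatorname{dist}(s_i,t_i)<\infty$.

A strategy lists a simple path and a release time for each packet. Packets are embedded one at a time, by priority and, within a player, in list order. Once released, a packet enters its next edge as soon as the previously embedded packets leave capacity for it. In particular, no player is affected by players of lower priority.

The cost of player $i$ is the sum of her arrival times $C_{i,1}\le\dots\le C_{i,k_i}$, and the social cost $C$ is the sum over all players. An *equilibrium* is a profile in which everybody plays a best response. The PoA and the PoS of a game compare its worst and its best equilibrium with the minimum social cost $C(OPT)$.

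### Flows over time and earliest arrival flows

For the upper bounds, we split each edge $e$ into $u_e$ parallel edges of capacity one. A *slot* is a pair $(e,\theta)$ of such an edge and an entry time $\theta\ge0$. Given a profile, we assign its edge entries to distinct slots and write $X_i$ for the set of slots used by players $1,\dots,i$.

A *journey* of player $i$ is a timed $s_i$-$t_i$-walk that avoids $X_{i-1}$ and may wait anywhere. A *schedule* consists of $k_i$ journeys, no two of which share a slot. An *earliest arrival schedule* maximizes the number of arrivals by time $D$ for all $D$ simultaneously. We use two classical results.

- Integral earliest arrival flows exist for one source and one sink, even with time-dependent capacities (Gale [2]). Hence, earliest arrival schedules exist.
- In an empty network with unit capacities, the maximum number of packets that can travel from $s$ to $t$ by time $D$ is the maximum of $\sum_P(D+1-\tau(P))$ over all families of edge-disjoint simple $s$-$t$-paths (Ford and Fulkerson [1]).

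The *load* of a schedule at time $\theta$ is its number of edge entries at that time. One schedule is *lighter* than another if it has the smaller load at the last time at which their loads differ. A lightest earliest arrival schedule is called *eager*.

▶ **Lemma 1.** *Given the strategies of players $1,\dots,i-1$, some strategy of player $i$ produces an eager schedule. Consequently, her best responses are exactly the strategies that produce earliest arrival schedules.*

This slightly strengthens [8, Theorem 4]. A proof is given in Appendix A. Choosing eager schedules in the order of the priority list yields an *eager equilibrium*.

Let $c_{i,1}\le\dots\le c_{i,k_i}$ be the optimal arrival times of player $i$ when she is alone, and let $q_i=c_{i,k_i}-S_i+1$ be her *arrival spread*. Then $L:=\sum_{i,\ell}c_{i,\ell}\le C(OPT)$. By the formula of Ford and Fulkerson, each of the times $S_i,\dots,c_{i,k_i}$ occurs among the $c_{i,\ell}$. Together with $L=K+(L-K)\ge2\sqrt{K(L-K)}$, this gives
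$$\sum_i(q_i-1)^2\le2(L-K)\qquad\text{and}\qquad\frac{K\sqrt{L-K}}{L}\le\frac{\sqrt K}{2}.\tag{1}$$

## 3 Delays in Nash equilibria

Let $P=(e_1,\dots,e_p)$ be a simple path. The slot $(e_x,\theta)$ has *position* $x$ and *offset* $\theta-\tau_{e_1}-\dots-\tau_{e_{x-1}}$. A packet moving along $P$ keeps its offset, except that each step of waiting increases it by one.

A *chain* on $P$ is a sequence of slots with non-decreasing positions and strictly increasing offsets. Times strictly increase along a chain. For a set $X$ of slots, let $H(X)$ be the maximum number of slots of a chain contained in $X$, over all simple paths. Clearly, $H(X\cup Y)\le H(X)+H(Y)$.

Fix an equilibrium. We write $\lambda_i=H(X_i)$, so $\lambda_0=0$. Further, $X_i^T$ denotes the set of slots of $X_i$ with time at least $T$, and $\nu_i(T)$ denotes the number of packets of players $1,\dots,i$ that arrive at time $T$ or later.

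▶ **Lemma 2.** *Call a packet of player $i$ early if it arrives by time $D\ge0$, and late otherwise. Suppose that some packet is late. Then there is a set $\Phi$ of slots, used by pairwise different early packets, with the following property. If $(v,\theta)=(s_i,0)$, or if a late packet is at $v$ at time $\theta$, then every simple $v$-$t_i$-path $P$ carries at least*
$$D+1-\theta-\tau(P)-H(X_{i-1}^\theta)$$
*slots of $\Phi$ with time at least $\theta$.*

**Proof.** Consider the time-expanded network up to time $D$. It has a unit arc for each slot outside $X_{i-1}$, and uncapacitated waiting arcs. Any smaller set of journeys can be completed to a schedule by very late journeys. So, by Lemma 1, the early packets form a maximum flow from $(s_i,0)$ to $(t_i,D)$.

Let $Q$ be the set of nodes reachable from $(s_i,0)$ in the residual network, and let $\Phi$ be the set of arcs leaving $Q$. The set $Q$ is closed under waiting, so it contains no copy of $t_i$, and $\Phi$ consists of slots. All arcs of $\Phi$ are saturated, and each early packet uses exactly one of them.

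We may assume $\theta\le D-\tau(P)$. Then $(v,\theta)\in Q$, since late packets share no slot with early ones. For each offset $d=\theta,\dots,D-\tau(P)$, follow $P$ at offset $d$ and take the first slot whose head lies outside $Q$. As $Q$ is closed under waiting, the position of this slot is non-decreasing in $d$. Thus, these slots form a chain. At most $H(X_{i-1}^\theta)$ of them lie in $X_{i-1}$, and all others lie in $\Phi$. ◀

▶ **Lemma 3.** *In every equilibrium, $C_{i,\ell}\le c_{i,\ell}+\lambda_{i-1}$ for all $i$ and $\ell$. In particular,*
$$\frac{C(NE)}{C(OPT)}\le1+\frac{K\lambda_{n-1}}{L}.\tag{2}$$

**Proof.** Suppose that fewer than $\ell$ packets of player $i$ arrive by $D=c_{i,\ell}+\lambda_{i-1}$. There are edge-disjoint $s_i$-$t_i$-paths with $\sum_P(c_{i,\ell}+1-\tau(P))\ge\ell$. Applying Lemma 2 to each of them gives $|\Phi|\ge\ell$. So at least $\ell$ packets are early, a contradiction. ◀

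▶ **Theorem 4.** *In every equilibrium, $\lambda_i\le2\lambda_{i-1}+q_i$. Hence,*
$$C_{i,\ell}\le c_{i,\ell}+\sum_{j<i}2^{i-1-j}q_j .$$

**Proof.** Take a chain on a path $P$ that consists of slots of player $i$, with first offset $d$ and last offset $d'$. Follow the packet using the first slot from $s_i$ to that slot. Then follow $P$ to the last slot, and follow the packet using that slot to $t_i$. This walk has transit time at most $C_{i,k_i}-(d'-d)$. By Lemma 3,
$$d'-d\le C_{i,k_i}-S_i\le\lambda_{i-1}+q_i-1 .$$
Thus $H(X_i\setminus X_{i-1})\le\lambda_{i-1}+q_i$, and the claims follow. ◀

Long chains also force $L$ to be large, because they require many packets to stay in the network.

▶ **Lemma 5.** *Let $\psi\ge0$ be non-decreasing, and suppose that an equilibrium satisfies $\nu_i(T)\ge\psi(H(X_i^T))$ for all $i$ and $T$. With $\Delta_i=\lambda_i-\lambda_{i-1}$, we have*
$$\sum_{i=1}^n\sum_{z=0}^{\Delta_i-2}\psi(z)\le L-K .$$

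**Proof.** A chain has at most $T$ slots before time $T$, so $H(X_i^T)\ge\lambda_i-T$. The left-hand side is therefore at most $\sum_i\sum_{T=\lambda_{i-1}+2}^{\lambda_i}\nu_i(T)$. No value of $T$ occurs twice in this sum. Packet $\ell$ of player $j$ is counted only when $i\ge j$ and $T\le C_{j,\ell}$. By Lemma 3, this requires $\lambda_{j-1}+2\le T\le\lambda_{j-1}+c_{j,\ell}$. Hence, the packet is counted at most $c_{j,\ell}-1$ times. ◀

## 4 Efficiency of best equilibria

In an eager equilibrium, each packet has to be counted only once.

▶ **Lemma 6.** *In an eager equilibrium, $H(X_i^T)\le\nu_i(T)$ for all $i$ and $T$.*

**Proof.** Fix a path $P$, and denote its slots by position and offset. Among the longest chains on $P$ in $X_i^T$, choose one whose sequence of positions is lexicographically largest. It suffices to show that its slots belong to different packets.

Suppose that a packet of player $j\le i$ uses two of them, $(x,d)$ and $(x',d')$ with $d<d'$. Its path is simple, so $x<x'$. After the slot $(x,d)$, reroute the packet along $e_{x+1},\dots,e_{x'}$. On each edge, let it take the first available slot that no other packet of players $1,\dots,j$ uses.

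If it enters $e_{x'}$ at an offset below $d'$, it can wait at the head of $e_{x'}$ and resume its old journey. This gives up the slot $(x',d')$ and adds only slots with strictly earlier times. That contradicts eagerness.

Otherwise, it waits at each of the offsets $d,\dots,d'-1$. The slots causing these waits form a chain of $d'-d$ slots in $X_i^T$, with positions in $\{x+1,\dots,x'\}$. Our chain has at most $d'-d$ slots with these offsets. Replace them by the new ones. The result is a chain that is at least as long and lexicographically larger, again a contradiction. ◀

▶ **Theorem 7.** *For all $K\ge n\ge2$,*
$$\max\Big\{\sqrt{\tfrac{(n-1)K}{2}}-\tfrac54(n-1),\ \tfrac1{10}\sqrt{nK}\Big\}\le PoS(n,K)\le\sqrt{\tfrac{(n-1)K}{2}}+2n-1 .$$

**Proof.** Take an eager equilibrium. Lemma 5 with $\psi(z)=z$ gives $\sum_i\max\{\Delta_i-2,0\}^2\le2(L-K)$. By the Cauchy–Schwarz inequality,
$$\lambda_{n-1}\le2(n-1)+\sqrt{2(n-1)(L-K)} .$$
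The upper bound follows from (1) and (2). The lower bounds are shown in Example 8. ◀

▶ **Example 8.** Let $p=n-1$, let $q\ge1$ be the largest integer with $pq(q+1)/2<K$, and put $B=pq<K$. Players $1,\dots,p$ own $q$ packets each and share a sink $t$. Player $n$ owns $K-B$ packets. All capacities are one.

The network contains a path $Z$ with transit time zero. On $Z$ lie pairwise node-disjoint edges $a_1,\dots,a_p,b_1,\dots,b_{K-B}$, in this order. The end of $Z$ is joined to $t$ with transit time 1. For $j\le p$, the source $s_j$ is the tail of $a_j$, and the head of $a_j$ is joined to $t$ with transit time 2. Finally, $s_n$ is joined to the tail of every $b_\ell$ with transit time 0, and the head of every $b_\ell$ is joined to $t_n$ with transit time 1.

In every equilibrium, player $j\le p$ occupies all of $Z$ from $a_j$ onwards at the times $(j-1)q,\dots,jq-1$. Indeed, by induction these are the first $q$ times at which $a_j$ is free. A packet arrives one step after entering $a_j$ if it runs to the end of $Z$ without waiting, which is possible at these times. Otherwise, it arrives later.

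Consequently, no packet of player $n$ arrives before time $B+1$, and every equilibrium costs at least $(B+1)(K-B/2)$. If instead every packet leaves $Z$ after one edge, the cost is $K+pq(q+1)/2<2K$. Since $B^2\le2pK$ and $B\le K$,
$$PoS\ge\frac B2-\frac{B^2}{4K}\ge\max\Big\{\frac{B-p}2,\frac B4\Big\}.$$
The maximality of $q$ gives $q+\frac32\ge\sqrt{2K/p}$. Hence $B\ge\sqrt{2pK}-\frac32p$ and $B\ge\frac25\sqrt{2pK}$, which yields both lower bounds.

## 5 Efficiency of worst equilibria

In an arbitrary equilibrium, one packet can contribute many slots to a chain. We first bound this effect and then construct games that exploit it.

▶ **Lemma 9.** *In every equilibrium, $H(X_i^T)+1\le3^{\nu_i(T)}$ for all $i$ and $T$.*

**Proof.** Put $\eta=H(X_{i-1}^T)$ and $\mu=\nu_i(T)-\nu_{i-1}(T)$. Consider a packet of player $i$ with arrival time $D+1\ge T$, and a chain of its slots with times at least $T$. Let $d$ and $d'$ be the first and the last offset of the chain, and let its first slot leave node $v$ at time $\theta$. Shortcutting along the path of the chain shows
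$$\theta+\operatorname{dist}(v,t_i)\le D+1-(d'-d).$$
Apply Lemma 2 to a shortest $v$-$t_i$-path. It yields at least $d'-d-\eta$ early packets that use a slot at time $T$ or later. There are at most $\mu-1$ such packets. So the chain has at most $d'-d+1\le\eta+\mu$ slots.

Only $\mu$ packets of player $i$ can use slots at time $T$ or later. Therefore,
$$H(X_i^T)+1\le\eta+\mu(\eta+\mu)+1\le(\mu^2+1)(\eta+1)\le3^\mu(\eta+1).$$
The claim follows by induction on $i$. ◀

▶ **Theorem 10.** *For all $K\ge n\ge2$, we have $PoA(n,K)\le2^n\sqrt K$ and $PoA(n,K)=O(K/\log(2K/n))$.*

**Proof.** Theorem 4 and (1) give $\lambda_{n-1}\le(2^{n-1}-1)(1+\sqrt{2(L-K)})$. By (1) and (2), the PoA is at most $2^{n-1}(1+\sqrt{K/2})\le2^n\sqrt K$.

For the second bound, apply Lemma 5 with $\psi(z)=\log_3(z+1)$, and let $B=\lceil\sqrt{2K/n}\rceil\ge2$. The $i$-th inner sum has at least $\Delta_i-B$ terms of size at least $\log_3B$. Thus $\lambda_n\le nB+L/\log_3B$. By (2), the PoA is at most $1+nB+K/\log_3B=O(K/\log(2K/n))$. ◀

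The lower bound rests on the following observation. A packet that will be held up for $w-1$ steps near its sink can spend these steps earlier at no cost. In doing so, it can hold up another player for $w$ steps. Repeating this doubles the delay with every player.

Such packets need long paths, so we can afford only few of them. The factor $\sqrt K$, in contrast, comes from about $\sqrt K$ packets that travel one behind the other on a short path. The players $h_\gamma$ and $g_\gamma$ below transfer the delay caused by these packets to a small number of packets. The players $p_v$ then double it.

**Stages, lanes and tracks.** Let $K$ be at least the total number of packets. Edges have capacity $K$ unless stated otherwise.

A *stage* is a Braess graph with unit capacities and zero transit times. It has $K$ node-disjoint middle edges, an entry node joined to all their tails, and an exit node reached from all their heads. The head of each middle edge is also joined to the tail of the next one. So a stage has $K$ parallel paths and a zig-zag path through all middle edges. A packet that takes the zig-zag path at time $\theta$ *closes* the stage at time $\theta$.

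The *lane* of a player $j$ begins at a start node, passes through a sequence of stages, and ends with an edge of transit time 1 into $t_j$. The start node is joined to the first stage with transit time 0. Consecutive stages are joined by a *fast* edge of transit time 0 and a parallel *slow* edge of transit time 1. Induction on $z$ shows:

> $(\ast)$ If $z$ consecutive stages are closed at the times $\theta,\dots,\theta+z-1$, respectively, then a packet of lower priority that reaches the first one at time $\theta$ or later leaves the last one at time $\theta+z$ or later.

Each stage carries an integral label. A *track of player $j$* is a block of $w(j)$ consecutive stages in the lane of another player, labeled $a,a+1,\dots,a+w(j)-1$ for some *first label* $a$.

**The game $\Gamma(y,b,r,m)$.** Let $y,r,m\ge2$ and $b\ge0$ be integers. In order of decreasing priority, the players with a lane are
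$$h_0,\ g_0,\ h_1,\ g_1,\ \dots,\ g_{b-1},\ h_b=p_1,\ p_2,\ \dots,\ p_m .$$
Their lanes are pairwise disjoint and are specified in Table 1.

**Table 1** The lanes, with tracks listed in the order in which they are passed.

| Player $j$ | Tracks forming her lane | First labels | $w(j)$ |
|---|---|---|---|
| $h_0$ | none | none | $1$ |
| $g_\gamma$ | $y$ tracks of $h_\gamma$ | $(y-1)w(g_\gamma),\dots,w(g_\gamma),0$ | $w(h_\gamma)+1$ |
| $h_{\gamma+1}$ | $y$ tracks of $g_\gamma$ | $0,w(g_\gamma),\dots,(y-1)w(g_\gamma)$ | $y\,w(g_\gamma)+1$ |
| $p_v$, $v\ge2$ | one track each of $p_{v-1},p_{v-2},\dots,p_{\max\{1,v-r\}}$ | such that the labels read $0,1,2,\dots$ | number of stages plus one |

Player $p_m$ may own any number of packets. Every other player in the table owns one packet for each of her tracks. The *start time* $\delta$ of a track is its first label if the track belongs to some $g_\gamma$, and $0$ otherwise. The *span* of a non-empty lane is its largest label plus one. Let $A_j$ be the sum of the spans of the lanes of all players after $j$, so $A_{p_m}=0$.

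Each player $j$ in the table has a node $o_j$ with a *direct edge* of transit time $A_j$ to the start of her lane. For each of her tracks, lying in the lane of $v$ with first label $a$ and start time $\delta$, put $\alpha=A_v+a-\delta\in[0,A_j]$. We add

- an *entry edge* of transit time $\alpha$ from $o_j$ to the entry of the first stage of the track, and
- an *exit edge* of transit time $A_j-\alpha$ from the exit of its last stage to the start of the lane of $j$.

The source of $j$ is $o_j$, unless $j=g_\gamma$. In that case, $s_j$ is joined to $o_j$ by a *gate* of capacity 1 and transit time 0, and we add a *guard* at the top of the priority list. The guard is a player with $y\,w(g_\gamma)$ packets. Her source is joined to $s_j$ with capacity 1 and transit time 0. Both $s_j$ and $o_j$ are joined to her sink with transit time 1.

The network is acyclic, as exit edges lead to lanes of players of higher priority. We write $W_v=w(p_v)$, $W=W_m$ and $R=2by+rm$. From Table 1 we get $w(h_\gamma)-1=2(y+\dots+y^\gamma)$, and hence
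$$y^b\le W_1\le4y^b,\qquad W_v=1+\sum_{u=\max\{1,v-r\}}^{v-1}W_u\quad(v\ge2).\tag{3}$$
In particular, $W_v\le W_{v+1}\le2W_v\le W_{v+2}$, and $W_v=2^{v-2}(W_1+1)$ for $2\le v\le r+1$.

▶ **Lemma 11.** *The game $\Gamma(y,b,r,m)$ has $3b+m$ players, and those other than $p_m$ own at most $R+8y^b$ packets in total. Moreover:*

1. *There is an equilibrium in which all packets of $p_m$ arrive at time $W$.*
2. *There is a profile in which they arrive at time $1$, and the other players have total cost at most $9RW+64y^{2b}$.*

**Proof.** We first describe the equilibrium. The guard of $j=g_\gamma$ releases one packet at each of the times $0,\dots,y\,w(j)-1$. Packets released at multiples of $w(j)$ go from $s_j$ directly to her sink, and all others pass the gate. This is optimal, because her first edge has capacity one.

A player $j\ne p_m$ in the table releases the packet for a track at its start time $\delta$. The packet takes the entry edge, passes the track on zig-zag paths and slow edges, and takes the exit edge. As a result, the stage labeled $d$ in the lane of any player $v$ is closed at time $A_v+d$, and players before $v$ use it at no other time.

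The packet reaches the lane of $j$ at time $A_j+\delta+w(j)-1$. No stage of this lane has the label $\delta+w(j)-1$. So the packet can pass the lane on fast edges and parallel paths without waiting, and it arrives at time
$$A_j+\delta+w(j).\tag{4}$$
Player $p_m$ releases all packets at time $W-1$ on her direct edge and passes her lane in the same way. She attains (4) with $\delta=0$.

We claim that every $o_j$-$t_j$-path reaches the start of the lane of $j$, and needs transit time at least $A_j$ to do so. This is clear for the direct edge, so suppose that the path enters a track of $j$ in the lane of $v$. The subsequent tracks in this lane belong to $j$ or to players before $j$. The sink $t_j$ is reachable neither from $t_v$ nor from the lane of a player before $j$. Hence, the path uses the exit edge of the same or a subsequent track of $j$ in this lane. Along a lane, $\alpha$ is non-increasing over the tracks of $j$: it decreases in the lanes of the $g_\gamma$, it is constant in the lanes of the $h_{\gamma+1}$, and other lanes contain at most one track of $j$. This proves the claim.

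Now let $\delta$ be the start time of a track of $j$, or $0$ if $j=p_m$. The lane of $j$ contains consecutive stages labeled $\delta,\dots,\delta+w(j)-2$. By the claim and $(\ast)$, a packet that leaves $o_j$ at time $\delta$ or later cannot arrive before (4). Thus, every player without a gate plays a best response. For $j=g_\gamma$, the first $y$ times at which the gate is free are exactly the start times of her tracks. So she plays a best response as well, which proves the first statement.

The guard of $g_\gamma$ owns $\sigma_{\gamma+1}:=w(h_{\gamma+1})-1$ packets, and $\sum_{\gamma=1}^b\sigma_\gamma\le2W_1\le8y^b$. There are at most $R$ tracks. This gives the bound on the number of packets.

For the second statement, let the guards avoid the gates, at total cost at most $(8y^b)^2$. All other packets take their direct edge and their own lane. They arrive at time $A_j+1$, or by time $A_j+y$ if they pass a gate, in which case $y\le W$. The lanes of $g_\gamma$ and $h_{\gamma+1}$ have span at most $\sigma_{\gamma+1}$ each. Therefore $A_j\le4W_1+\sum_vW_v\le8W$, and each of these packets arrives by time $9W$. The packets of $p_m$ arrive at time 1. ◀

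▶ **Example 12.** In $\Gamma(2,0,n,n)$, player $j<n$ owns $n-j$ packets, and all arrival spreads are one. The last player is delayed by $W-1=2^{n-1}-1$, so Theorem 4 holds with equality. In a single source game with these spreads, her delay would be at most $n-1$.

▶ **Theorem 13.** *Fix $0<\varepsilon<\frac12$, and let $K\ge n\ge2$. If $n\le(\frac12-\varepsilon)\log K$, then $PoA(n,K)=\Omega_\varepsilon(2^n\sqrt K)$. If $n\ge(\frac12+\varepsilon)\log K$, then $PoA(n,K)=\Omega_\varepsilon(K/\log(2K/n))$. Both bounds are attained on acyclic networks.*

**Proof.** We may assume that $K$ is large in terms of $\varepsilon$. To reach exactly $n$ players, we may add players who send one packet over a private edge of transit time 1. In the first two cases, $p_m$ receives all remaining packets. There we have $y^b\le\sqrt K$ and $R+n=o(K)$, so she owns $K-o(K)$ packets. Lemma 11 then gives
$$PoA(n,K)=\Omega\Big(\frac{KW}{K+RW}\Big).\tag{5}$$

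*Case 1: $n\le(\frac12-\varepsilon)\log K$.* Let $b=\lceil1/\varepsilon\rceil$. If $n<3b+2$, then $2^n=O_\varepsilon(1)$ and Example 8 suffices. Otherwise, choose $y=\lfloor K^{1/(2b)}\rfloor$ and $r=m=n-3b$. Then $2^{-b}\sqrt K\le y^b\le\sqrt K$ and $W=2^{m-2}(W_1+1)$. Hence,
$$2^{n-4b-2}\sqrt K\le W\le2^n\sqrt K\le K^{1-\varepsilon}.$$
Since $R\le2bK^{\varepsilon/2}+n^2$, we have $RW=o(K)$, and (5) gives the claim.

*Case 2: $(\frac12+\varepsilon)\log K\le n\le\sqrt K$.* Choose $y=2^{\lceil3/\varepsilon\rceil}$ and $b=\lfloor\log_y\sqrt K\rfloor$. Then $3b\le\frac\varepsilon2\log K$ and $\sqrt K/y\le W_1\le4\sqrt K$.

The root $\rho\in(1,2)$ of $\rho^r=\rho^{r-1}+\dots+1$ tends to $2$ as $r$ grows. Fix $r=r(\varepsilon)$ with $\frac{1+\varepsilon}2\log\rho\ge\frac12$. The inequality $W_v\ge\frac12\rho^{v-1}W_1$ holds for $v\le r+1$, and by (3) it extends to all $v$. For $v=\lfloor\frac{1+\varepsilon}2\log K\rfloor$, it gives $W_v\ge K/(8y)\ge K/\log K$.

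Let $m\le v$ be minimal with $W_m\ge K/\log K$. Then $m\ge2$, $3b+m\le n$, $W\le2K/\log K$ and $R=O_\varepsilon(\log K)$. So (5) gives $\Omega_\varepsilon(K/\log K)$.

*Case 3: $n>\sqrt K$.* For $n\ge K/4$, Example 8 gives $\Omega(K)$. For smaller $n$, we connect many small copies of $\Gamma$ so that their delays add up. This is carried out in Appendix B. ◀

## A Proof of Lemma 1

All earliest arrival schedules end at the same time. Their load vectors are therefore well-ordered by the relation "lighter", and an eager schedule exists. Every eager schedule has two properties.

1. Each journey is a simple path. Otherwise, we could replace a closed subwalk by waiting.
2. If a journey waits at an intermediate node at time $\theta$, then all unit copies of its next edge are taken at time $\theta$, by $X_{i-1}$ or by other journeys. Otherwise, it could enter at time $\theta$ and wait at the head.

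In both cases, the modification delays no arrival and makes the schedule lighter.

Fix an eager schedule, and consider all ordered schedules with the same edge entries and the same multiset of arrival times. All of them are eager. Choose one in which the sequence of entry times of the first journey is lexicographically smallest, subject to this that of the second journey, and so on.

Suppose that a journey waits at an intermediate node $v$ at time $\theta$, while a journey later in the order leaves $v$ at time $\theta$. Exchanging their continuations from $v$ contradicts our choice. So in the second property, all copies are taken by $X_{i-1}$ or by journeys earlier in the order.

List the paths in this order, and release each packet at its first entry time. Each packet finds spare capacity at its scheduled entry times, and finds none while it is scheduled to wait. By induction over the list, the embedding reproduces the schedule.

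Finally, the cost of a schedule is the sum over all $D\ge0$ of the number of packets that have not arrived by time $D$. So exactly the earliest arrival schedules have minimum cost, and we have shown that a strategy attains it. ◀

## B Details of Theorem 13

Let $\sqrt K<n<K/4$, with $K$ large. Take $b=0$ and $y=r=2$, and let $m$ be minimal with $W=W_m\ge K/n$. Then $W<2K/n$ and $m=O(\log(K/n))$. Put $U=W-1$ and $M=\lfloor K/(4mW)\rfloor$. Since $mW=o(K)$, we have $M\ge K/(8mW)$.

**The game.** Take copies $0,\dots,M-1$ of $\Gamma(2,0,2,m)$, in each of which $p_m$ owns $U$ packets. Earlier copies have higher priority. Add a final player of lowest priority. So far there are $Mm+1\le n$ players, and the copies contain at most $M(2m+W)\le K/2$ packets. We fill up to $n$ players with one-packet players on private edges. The final player receives the remaining packets, of which there are at least $K/4$.

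We add a *spine*, which is a sequence of new stages joined by edges of transit time 0. It has one stage for each of the players $p_m,p_{m-1},\dots,p_1$ of copy $0$, in this order, then likewise for copy $1$, and so on. Its last stage belongs to the final player.

The source of each of these players is now the entry of her spine stage. For a player $j$ of a copy, the exit of that stage is joined to $o_j$ with transit time 0. The exit of the last stage is joined to the sink of the final player with transit time 1. It is also joined to the sink of $p_m$ in each copy, by an edge of capacity 1 and transit time 1. The network remains acyclic.

**The equilibrium.** In copy $\kappa$, the players $p_1,\dots,p_{m-1}$ cross their own spine stages on parallel paths at time $\kappa U$. They then play as in the equilibrium of Lemma 11, shifted by $\kappa U$. Player $p_m$ sends one packet to the end of the spine at each of the times $\kappa U,\dots,(\kappa+1)U-1$. These packets use unoccupied parallel paths in the spine stages of copy $\kappa$, and zig-zag paths in all later spine stages. The final player crosses her stage at time $MU$.

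The spine stages of copy $\kappa$ are thus closed at all times before $\kappa U$. The last stage is closed at all times before $MU$, so the final player plays a best response.

Consider a player $j=p_v$ of copy $\kappa$. Within her copy, she can leave the spine only towards the nodes $o_{p_u}$ with $u\le v$, and not before time $\kappa U$. Other copies do not lead to her sink. From $o_j$, she cannot arrive before time $\kappa U+A_j+w(j)$, by the proof of Lemma 11. From $o_{p_u}$ with $u<v$, she can reach $t_j$ only through the entry edge of a track of $p_u$ in her own lane. If that track has first label $a$, she reaches it at time $\kappa U+A_j+a$ or later. Then $(\ast)$ gives the same bound. Hence, $p_1,\dots,p_{m-1}$ play best responses.

For $p_m$, this shows that no packet arrives through her lane before time $\kappa U+U+1$. Through the end of the spine, at most one of her packets arrives per time step, starting at time $\kappa U+1$. So her arrival times $\kappa U+1,\dots,\kappa U+U$ are optimal.

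**The ratio.** The equilibrium costs at least $\frac K4MU\ge K^2/(64m)$. Alternatively, every player can cross only her own spine stage, at time $0$, and then follow the second profile of Lemma 11. As $b=0$, there are no guards, and the cost is at most $K+18MmW\le6K$. Therefore,
$$PoA(n,K)\ge\frac{K}{384\,m}=\Omega\Big(\frac K{\log(2K/n)}\Big).\qquad◀$$
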